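# A DIMENSION BARRIER FOR THE COMPARISON OF RESTRICTED AND CLASSICAL ADDITIVE SCHWARZ METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frommer and Szyld [*SIAM J. Numer. Anal.*, 39 (2001), pp. 463–479] proved that, for nonsingular $M$-matrices, weighted restricted additive Schwarz is at least as fast as damped additive Schwarz if no weight is smaller than the damping factor. This excludes the restricted additive Schwarz (RAS) method itself, whose weights are 0 and 1. It is determined here how far the comparison extends to such weights, for one-level methods with exact local solves and with weights fixed independently of the matrix entries. On overlapping box decompositions of a $d$-dimensional grid, the best ratio that can be guaranteed between the spectral gap of RAS and the smallest real eigenvalue of the additive Schwarz operator is $1$ for $d=1$, $1/3$ for $d=2$, and $0$ for $d\ge3$. For $d=3$ and any 0–1 weights, there is a seven-point Stieltjes system for which additive Schwarz has condition number at most 9, while GMRES with RAS needs at least as many steps as there are cross points to halve the residual. The ratio is also zero for a class of unstructured decompositions of tetrahedral meshes with multiplicity four. For three-dimensional boxes, two nonzero weights per node restore the comparison.

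**Key words.** restricted additive Schwarz methods, $M$-matrices, comparison theorems, partition of unity, cross points, lower bounds

**AMS subject classifications.** 65F10, 65F08, 65N55

## 1. Introduction.

In this paper we ask whether the *restricted additive Schwarz (RAS) method* of Cai and Sarkis [4] can be guaranteed to do as well as classical additive Schwarz on the same subdomains. The classical method adds all local corrections at a node. RAS keeps only that of one subdomain, the *owner* of the node. This saves communication, and in experiments it usually saves iterations too.

Frommer and Szyld [6] proved that RAS converges for every nonsingular $M$-matrix. They obtain rates through a comparison [6, Theorem 6.5]: if each local correction enters with weight at least $\theta$, then the weighted method is no slower than additive Schwarz with damping factor $\theta$. Estimates for the classical method are thus inherited. The hypothesis, however, requires every subdomain to contribute at each of its nodes, which is the communication that RAS was designed to avoid.

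We show that the dimension decides whether this hypothesis can be dispensed with. For overlapping boxes in the plane, the customary choice of owners admits no comparison with any constant. A different choice, resembling a basket weave, satisfies the comparison with $\theta$ replaced by $1/3$, and no choice does better. For boxes in three dimensions *every* choice of owners fails, already for symmetric matrices, and GMRES does not repair the failure. A topological argument gives the same failure of the comparison on tetrahedral meshes, if the subdomains are small, the mesh resolves their boundaries, and at most four of them overlap (three on the boundary). For three-dimensional boxes, two contributions per node suffice to recover the conclusion of [6], whose hypothesis requires up to eight.

Efstathiou and Gander [5] explained the observed advantage of RAS by identifying it with the parallel Schwarz method. In certain banded situations the weights do not affect the spectral radius at all [1], and Gander [7] examined their influence in the presence of cross points. More recently, it was shown that RAS need not contract the energy norm for Stieltjes matrices [9], and spectral clustering was established for structured matrix sequences [12]. These results do not compare the slowest modes of the two methods uniformly over $M$-matrices. We know of no earlier lower bound valid for all choices of owners, nor of an optimal choice.

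All results concern one-level methods with exact local solves. The lower bounds are worst-case statements, and the symmetric examples have coefficients of high contrast, so they do not contradict the good behavior of RAS on model problems. The weights are fixed before the matrix entries are given and are kept during the iteration.

Section 2 fixes the notation. In section 3 we isolate the configuration that slows down RAS, and in sections 4 and 5 we show that it cannot be avoided. Section 6 contains a comparison theorem which allows zero weights, and section 7 uses it to match the lower bounds for boxes. In section 8 we show that both restrictions on the weights are needed.

## 2. The algebraic setting.

We consider $Au=f$, where $A$ is a nonsingular $M$-matrix, i.e., its off-diagonal entries are nonpositive and $A^{-1}\ge O$. A symmetric matrix of this kind is a *Stieltjes matrix*; it is positive definite. The unknowns $u(x)$ are indexed by the node set $V$ of a graph $\Gamma$. Inequalities are componentwise. We use the Perron–Frobenius theorem and the following facts for $T\ge O$ [2]: if $Tw\le\tau w$ with $w>0$, then $\rho(T)\le\tau$, and if $Tw\ge\tau w$ with $0\ne w\ge0$, then $\rho(T)\ge\tau$.

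Let the *subdomains* $S_1,\dots,S_p$ be proper subsets of $V$ which cover $V$, and put

$$\sigma(x)=\{i:x\in S_i\},\qquad q=\max_x|\sigma(x)|.$$

With $R_i$ the restriction to $S_i$, define

$$G_i=R_i^T(R_iAR_i^T)^{-1}R_i\ge O,\qquad H_i=I-G_iA.$$

The additive Schwarz preconditioner and its damped iteration matrix are

$$M_{AS}^{-1}=\sum_iG_i,\qquad T_\theta=I-\theta M_{AS}^{-1}A.$$

*Weights* are numbers $\omega_i(x)\ge0$ with $\sum_i\omega_i(x)=1$ and $\omega_i(x)=0$ for $x\notin S_i$. We call $i$ an *owner* of $x$ if $\omega_i(x)>0$. With $D_i=\operatorname{diag}(\omega_i)$, the restricted method is given by

$$M_\omega^{-1}=\sum_iD_iG_i,\qquad T_\omega=I-M_\omega^{-1}A=\sum_iD_iH_i. \tag{2.1}$$

It satisfies $\rho(T_\omega)<1$ [6, Theorems 4.4 and 6.4]. The weights are *Boolean* if every node has one owner. Then (2.1) is RAS, and we write $S_{i,0}$ for the set of nodes owned by $i$.

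LEMMA 2.1. *The following hold.*

(i) *$H_i\ge O$, the columns of $H_i$ indexed by $S_i$ vanish, and $AG_i\le R_i^TR_i$.*

(ii) *$M_{AS}^{-1}A$ has a smallest real eigenvalue $\lambda=\lambda(A)$, and $\rho(T_\theta)=1-\theta\lambda$ for $0<\theta\le1/q$.*

(iii) *$0<1-\rho(T_\omega)\le\lambda$ for all weights.*

*Proof.* The columns of $G_iA$ and the rows of $AG_i$ indexed by $S_i$ are those of the identity. All other entries are nonpositive. This gives (i), and hence

$$Q=qI-AM_{AS}^{-1}\ge O. \tag{2.2}$$

Since $T_\theta$ is similar to $(1-\theta q)I+\theta Q$, (ii) holds with $\lambda=q-\rho(Q)$. Let $v\ge0$ be a Perron vector of $Q$ and $u=A^{-1}v$. Then $M_{AS}^{-1}v=\lambda u$, so $T_\omega u=u-M_\omega^{-1}v\ge(1-\lambda)u$. This gives (iii). ∎

DEFINITION 2.2. *The* comparison constant *of the weights $\omega$ is*

$$\eta(\omega)=\inf_A\frac{1-\rho(T_\omega)}{\lambda(A)}\in[0,1],$$

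*where $A$ ranges over the nonsingular $M$-matrices whose off-diagonal nonzeros lie on edges of $\Gamma$.*

For $0<\theta\le1/q$, the inequality $\rho(T_\omega)\le\rho(T_\theta)$ holds for all these matrices iff $\eta(\omega)\ge\theta$. Theorem 6.5 of [6] says that this is so if $\omega_i\ge\theta$ on $S_i$ for all $i$.

Our main examples are *box decompositions*. Here $\Gamma$ is a rectangular $d$-dimensional grid with its nearest neighbor edges. Each coordinate range is covered by at least two integer intervals $[\alpha_l,\beta_l]$ with

$$\alpha_l<\alpha_{l+1}<\beta_l<\beta_{l+1},\qquad \beta_l+2<\alpha_{l+2},$$

and the subdomains are the products of these intervals. One obtains such a decomposition by extending disjoint boxes of side at least $2\delta+2$ by $\delta\ge1$ layers in every coordinate. We have $q=2^d$.

The *color* of a box is the vector in $\{0,1\}^d$ of the parities of its interval indices. Boxes of equal color are disjoint and are not coupled by $A$. Merging them into one subdomain therefore changes neither $M_{AS}^{-1}$ nor $M_\omega^{-1}$. The colors present at a node form a face of the cube $\{0,1\}^d$.

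A *cross block* is a product $Z$ of overlaps $[\alpha_{l+1},\beta_l]$, one for each coordinate. There is one for each cross point, and it lies in $2^d$ boxes. The nodes outside $Z$ and adjacent to it form $2d$ *sides*, and they belong to no boxes other than these $2^d$. Each of these boxes contains one side from each opposite pair and is disjoint from the other, and the $d$ choices determine the box.

## 3. Traps.

An inclusion of high conductivity which lies inside one subdomain does little harm to additive Schwarz; cf. [8]. The restricted method can fail to benefit from that subdomain, because it may discard the correction precisely at the nodes where the other subdomains read their boundary values. We now make this precise. A subgraph and its node set are denoted by the same letter.

DEFINITION 3.1. *A connected subgraph $C$ of $\Gamma$ is a* trap *for $\omega$ if there is a nonempty set $K$ of indices such that*

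(i) *$C\subseteq S_t$ for some $t$;*

(ii) *for each $i\in K$, $S_i$ meets $C$ but does not contain it;*

(iii) *if $i\in K$ and an edge of $C$ joins a node of $S_i$ to a node $y\notin S_i$, then all owners of $y$ belong to $K$.*

Let $L_C$ be the graph Laplacian of $C$, so that $u^TL_Cu$ is the sum of $(u(x)-u(y))^2$ over the edges $xy$ of $C$. We write $\operatorname{cond}$ for the ratio of the largest to the smallest eigenvalue.

THEOREM 3.2. *Let $C$ be a trap, let $A_0$ be any Stieltjes matrix, and let $A=A_0+\kappa L_C$ with $\kappa>0$. Then*

$$\lambda(A)\ge\frac1{\operatorname{cond}(A_0)},\qquad 1-\rho(T_\omega)\le\frac{|C|}{\kappa}\sum_{y\in C}(A_0)_{yy}. \tag{3.1}$$

*In particular, $\eta(\omega)=0$.*

*Proof.* Partition $V$ into sets $V_i\subseteq S_i$ with $C\subseteq V_t$, and split a vector $u$ accordingly as $\sum_iu_i$. Only $u_t$ is seen by $L_C$, so

$$\sum_iu_i^TAu_i\le\kappa\,u^TL_Cu+\lambda_{\max}(A_0)\,u^Tu\le\operatorname{cond}(A_0)\,u^TAu. \tag{3.2}$$

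By the stable decomposition lemma [14, Chapter 2], if every $u$ is a sum of vectors $u_i$ supported in $S_i$ with $\sum_iu_i^TAu_i\le c\,u^TAu$, then $\lambda\ge1/c$. This proves the first inequality.

Let $i\in K$, $y\in C\cap S_i$, and let $g$ be column $y$ of $G_i$. A path in $C$ with fewer than $|C|$ edges joins $y$ to a node outside $S_i$, where $g$ vanishes. By the Cauchy–Schwarz inequality,

$$g(y)=g^TAg\ge\kappa\,g^TL_Cg\ge\kappa\,g(y)^2/|C|.$$

Thus $(G_i)_{yy}\le|C|/\kappa$. Since $G_i$ is positive semidefinite and vanishes outside $S_i\times S_i$,

$$0\le(G_i)_{xy}\le|C|/\kappa\qquad\text{for }x,y\in C,\ i\in K. \tag{3.3}$$

Let $X$ be the set of all nodes $y$ occurring in Definition 3.1(iii). It is nonempty by (ii). Take $x\in X$ and an owner $i$ of $x$, so that $i\in K$. Let $\phi$ be the indicator vector of $(C\cap S_i)\cup X$. It agrees with the indicator $\mathbf 1_X$ outside $S_i$, whence $H_i\mathbf 1_X=H_i\phi$.

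The vector $\phi$ equals 1 on $C\cap S_i$ and at all neighbors of that set in $C$. Therefore $L_C\phi$ vanishes on $S_i$. Moreover, $(A_0\phi)(y)\le(A_0)_{yy}\phi(y)$ for all $y$. With (3.3) we get

$$(H_i\mathbf 1_X)(x)=1-(G_iA_0\phi)(x)\ge\tau:=1-\frac{|C|}{\kappa}\sum_{y\in C}(A_0)_{yy}.$$

Averaging over the owners of $x$ and using $T_\omega\ge O$ gives $T_\omega\mathbf 1_X\ge\tau\mathbf 1_X$. This proves the second inequality. For the last assertion take $A_0=I$ and let $\kappa\to\infty$. ∎

If $A_0$ is the finite difference Laplacian, then $A$ describes diffusion with conductivity $1+\kappa$ on $C$ and $1$ elsewhere.

COROLLARY 3.3. *Let $\omega$ be Boolean. If, for some $t$, a connected component of $S_t\setminus S_{t,0}$ is contained in no subdomain other than $S_t$, then $\eta(\omega)=0$.*

*Proof.* This component $C$ is a trap, with $K$ the set of all $i\ne t$ for which $S_i$ meets $C$. ∎

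In the construction of [4], $S_t\setminus S_{t,0}$ consists of the layers added around $S_{t,0}$. For an interior box in dimension $d\ge2$ these form a connected shell which lies in no other box. The customary owners thus have $\eta=0$, and the question is whether others do better.

## 4. Lower bounds for box decompositions.

The obstruction comes from the fact that a cross block has $2^d$ boxes but only $2d$ sides.

LEMMA 4.1. *Choose one node on each side of a cross block $Z$. Suppose that a box $S_t\supseteq Z$ owns none of them, and let $y_1,\dots,y_d$ be the chosen nodes in $S_t$. Then every connected subgraph $C$ consisting of $y_1,\dots,y_d$ and a nonempty subset of $Z$ is a trap.*

*Proof.* We have $C\subseteq S_t$. Let $K$ consist of the other $2^d-1$ boxes containing $Z$. Each of them meets $C$ and misses some $y_k$. A node of $C$ missed by one of them is some $y_k$, and all its owners are in $K$. ∎

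THEOREM 4.2. *Consider a box decomposition in dimension $d$. If every node has fewer than $2^{d-1}/d$ owners, then there is a trap at every cross block, and $\eta(\omega)=0$. For $d\ge3$ this applies to all Boolean weights.*

*Proof.* Fix $z\in Z$, and choose the first node outside $Z$ on each of the $2d$ coordinate rays from $z$. Together these nodes have fewer than $2^d$ owners. Lemma 4.1 applies, with $C$ the union of $d$ segments issuing from $z$. Finally, $2^{d-1}/d>1$ for $d\ge3$. ∎

In three dimensions the trap is a tripod. If the overlaps $[\alpha_{l+1},\beta_l]$ have at most $\Delta$ nodes, then $|C|\le1+d\Delta$. Traps constructed in this way at different cross blocks are disjoint.

A Krylov subspace method can remove a single small eigenvalue cheaply. We show next that the traps can be tuned so that each costs one step. The initial residual in the proof is the worst-case one for normal matrices; see [10].

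THEOREM 4.3. *Consider a box decomposition in dimension $d\ge3$ with $m\ge2$ cross blocks, and any Boolean weights. There is a matrix $A=I+L$, where $L$ is a grid Laplacian with edge weights in $(0,\,1+4m^2(1+d\Delta)^2]$, such that*

(i) *$\operatorname{cond}(M_{AS}^{-1}A)\le2^d+1$;*

(ii) *for some right-hand side, unrestarted GMRES with the RAS preconditioner and zero initial guess has $\|r_k\|_2>\frac12\|r_0\|_2$ for all $k<m$.*

*Part* (ii) *holds for right preconditioning, and for left preconditioning with $r_k$ the preconditioned residual.*

*Proof.* Let $C_1,\dots,C_m$ be the traps of Theorem 4.2, and put

$$A=I+\varepsilon L_\Gamma+\sum_{j=1}^m\kappa_jL_{C_j}.$$

Since the traps are disjoint, the partition used in (3.2) can place each of them in a single $V_i$. Hence $\lambda\ge1/\operatorname{cond}(I+\varepsilon L_\Gamma)\ge1/(1+4d\varepsilon)$. After merging colors, $M_{AS}^{-1}A$ is a sum of $2^d$ projections which are orthogonal in the $A$-inner product, so its eigenvalues are at most $2^d$. Thus (i) holds for all small $\varepsilon$.

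Let $B$ be $AM_\omega^{-1}$ or $M_\omega^{-1}A$, and first take $\varepsilon=0$. Let $\mu_1<\dots<\mu_m$ be the extremal points of the Chebyshev polynomial of degree $m-1$ on $[1/(4m^2),1]$. The matrices $A$, $G_i$, $T_\omega$, and $B$ are block diagonal with respect to $C_1,\dots,C_m$ and the remaining nodes, and $T_\omega$ vanishes on the latter.

The block of $T_\omega$ on $C_j$ is nonnegative, depends only on $\kappa_j$, and is continuous in it. Its spectral radius is zero for $\kappa_j=0$. It is at least $1-|C_j|^2/\kappa_j$ for $\kappa_j>0$, by Theorem 3.2 with $A_0=I$. We can therefore choose $\kappa_j\le|C_j|^2/\mu_j$ so that it equals $1-\mu_j$. Then $Bz_j=\mu_jz_j$ for real unit vectors $z_j$ supported in $C_j$, and these vectors are orthonormal.

Let $\ell_j$ be the Lagrange polynomials for the points $\mu_j$, and set

$$\Lambda=\sum_j|\ell_j(0)|,\qquad r_0=\sum_j\bigl(|\ell_j(0)|/\Lambda\bigr)^{1/2}z_j.$$

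Then $\|r_0\|_2=1$. For a polynomial $\psi$ of degree less than $m$ with $\psi(0)=1$,

$$1\le\sum_j|\ell_j(0)|\,|\psi(\mu_j)|\le\Lambda\,\|\psi(B)r_0\|_2.$$

The numbers $\ell_j(0)$ alternate in sign. Hence $\Lambda$ is the modulus at 0 of the Chebyshev polynomial, that is,

$$\Lambda=\cosh\Bigl((m-1)\ln\frac{2m+1}{2m-1}\Bigr)<\cosh1<2.$$

The distance from $r_0$ to the span of $Br_0,\dots,B^{m-1}r_0$ thus exceeds $1/2$. These vectors are linearly independent, so with $r_0$ fixed the distance is continuous in $\varepsilon$ at 0. It therefore exceeds $1/2$ for small $\varepsilon>0$ as well. Since $M_\omega^{-1}$ is nonsingular, $r_0$ is the initial residual for a suitable right-hand side. ∎

Note that $m\ge p/2^d$. For $d=3$, GMRES with RAS thus needs at least $p/8$ steps to halve the residual. On the same system, conjugate gradients with additive Schwarz reduces the energy norm of the error by the factor $2^{1-k}$ in $k$ steps.

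## 5. Unstructured decompositions.

Eight subdomains meet at a cross point of boxes, whereas only four meet at a generic junction in space. We show that traps persist in the generic case.

Let $\Gamma$ be the edge graph of a triangulation of a tetrahedron with faces $\Phi_1,\dots,\Phi_4$, all vertices being unknowns. Only the combinatorial structure matters. For a cube one may take three faces at a corner and the union of the other three. We use Sperner's lemma [13]: if the nodes are labeled with $1,\dots,4$ and no node on $\Phi_k$ has label $k$, then an odd number of tetrahedra carry all four labels.

THEOREM 5.1. *Assume that*

(a) *no subdomain meets all four faces $\Phi_k$;*

(b) *$|\sigma(x)|\le4$ for all nodes, and $|\sigma(x)|\le3$ for boundary nodes;*

(c) *for every edge $xy$, one of $\sigma(x)$, $\sigma(y)$ contains the other.*

*Then all Boolean weights have a trap, and hence $\eta(\omega)=0$.*

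*Proof.* For each $i$ choose a face $\Phi_{\varphi(i)}$ disjoint from $S_i$. Give $x$ the label $\varphi(\min\sigma(x))$. Sperner's lemma applies. The vertices of a fully labeled tetrahedron have distinct sets $\sigma$. By (b) and (c) these form a *flag* $\sigma_1\subset\sigma_2\subset\sigma_3\subset\sigma_4$ with $|\sigma_k|=k$. Whether a tetrahedron with a flag is fully labeled depends only on the flag.

Let $Z$ be a connected component of $\{x:|\sigma(x)|=4\}$. By (c), $\sigma$ has a constant value $J$ on $Z$. For a flag $\mathcal F$ ending in $J$, let $n_Z(\mathcal F)$ be the number of tetrahedra with this flag and a vertex in $Z$. By Sperner's lemma one of these numbers is odd, for some $Z$. We fix that $Z$.

Let two flags $\mathcal F,\mathcal F'$ ending in $J$ differ in exactly one member. Call a mesh triangle a *door* if it has a vertex in $Z$ and its vertices carry the three common members. By (b), a door is not on the boundary, so it belongs to two tetrahedra.

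Consider a tetrahedron having a door. By (b) and (c), the set at its fourth vertex either repeats one of the three members or completes them to $\mathcal F$ or $\mathcal F'$. The tetrahedron has exactly two doors in the first case and exactly one in the second. Counting incidences shows that $n_Z(\mathcal F)+n_Z(\mathcal F')$ is even. All flags ending in $J$ are connected by such exchanges, so $n_Z(\mathcal F)$ is odd for all of them.

In particular, for each of the six pairs $\{a,b\}\subset J$ there is a neighbor $y_{ab}$ of $Z$ with $\sigma(y_{ab})=\{a,b\}$. One member of each pair does not own this node. Since $6>4$, some $t\in J$ is that member twice. Say that $a$ owns $y_{at}$ and $b$ owns $y_{bt}$. Then $Z$, together with one edge to each of these two nodes, is a trap contained in $S_t$, with $K=\{a,b\}$. ∎

Condition (a) says that the subdomains are not too large, and (c) says that no edge leaves one subdomain while entering another. For an example, partition the vertices of a coarser tetrahedral mesh arbitrarily, and take as subdomains the unions of the open stars of the vertices in each part. Then (b) and (c) hold on every refinement of the barycentric subdivision of that mesh.

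## 6. A comparison theorem allowing zero weights.

We turn to upper bounds. As in [6] we use a weighted max norm, but we assemble its weight vector from one vector for each subdomain. The argument is analogous to the potential function method for online algorithms [3], with a change of subdomain as the move to be paid for.

THEOREM 6.1. *Let $c_{ij}\ge0$ satisfy $\sum_jc_{ij}\le\gamma$ for all $i$, and*

$$\sum_k\omega_k(x)\,c_{kj}\ge c_{ij}+1\qquad\text{whenever }x\in S_j\setminus S_i. \tag{6.1}$$

*Then $\rho(T_\omega)\le1-\lambda(A)/\gamma$ for every nonsingular $M$-matrix $A$.*

*Proof.* Take $0<\lambda'<\lambda$ and $\gamma'>\gamma$. With $Q$ from (2.2), the Neumann series shows that $v=((q-\lambda')I-Q)^{-1}\mathbf 1$ is positive. It satisfies $AM_{AS}^{-1}v\ge\lambda'v$. Put $u=A^{-1}v>0$ and $u_j=G_jv\ge0$. Then $u_j$ is supported in $S_j$, and

$$\sum_ju_j\ge\lambda'u,\qquad Au_j\le v, \tag{6.2}$$

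the second inequality by Lemma 2.1(i). Define

$$w_i=\gamma'u-\sum_jc_{ij}u_j,\qquad w=\sum_iD_iw_i.$$

We have $Aw_i\ge(\gamma'-\gamma)v>0$. Hence $0<w_i\le\gamma'u$, $w>0$, and $H_iw_i=w_i-G_iAw_i\le w_i$.

For $x\notin S_i$, (6.1) and (6.2) give

$$w_i(x)-w(x)=\sum_{j\in\sigma(x)}\Bigl(\sum_k\omega_k(x)c_{kj}-c_{ij}\Bigr)u_j(x)\ge\lambda'u(x)\ge\frac{\lambda'}{\gamma'}\,w_i(x).$$

Thus $w\le\tau w_i$ outside $S_i$, where $\tau=1-\lambda'/\gamma'$; in particular $\tau>0$. By Lemma 2.1(i), $H_iw\le\tau H_iw_i\le\tau w_i$. Multiplying by $D_i$ and summing, we obtain $T_\omega w\le\tau w$. It remains to let $\lambda'\to\lambda$ and $\gamma'\to\gamma$. ∎

If $\omega_i\ge\theta$ on $S_i$, the choice $(c_{ij})=\theta^{-1}I$ recovers the comparison of [6]. The off-diagonal entries $c_{ij}$ are what permits a subdomain to have weight zero at some of its nodes.

## 7. Weights attaining the bounds.

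In this section we apply Theorem 6.1 to box decompositions after merging colors, so that its indices are colors. Condition (6.1) is empty at a node where all colors are present, and we give each such node one arbitrary owner.

For $d=1$, (6.1) holds with $(c_{ij})=I$. Hence $\eta(\omega)=1$ for all weights.

For $d=2$, number the colors $(0,0),(1,0),(1,1),(0,1)$ by $0,1,2,3\in\mathbb Z_4$. Outside the cross blocks, the colors at a node are $\{k\}$ or $\{k,k+1\}$. In both cases we make $k$ the owner, and we call these the *basket weave* weights. If the boxes are viewed as a checkerboard, the black boxes own their left and right overlaps, and the white boxes own their upper and lower ones.

THEOREM 7.1. *For every two-dimensional box decomposition, the maximum of $\eta(\omega)$ over all Boolean weights is $1/3$. It is attained by the basket weave, for which*

$$1-\lambda(A)\le\rho(T_\omega)\le1-\lambda(A)/3 \tag{7.1}$$

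*holds for all nonsingular $M$-matrices on the grid.*

*Proof.* Let $c_{jj}=2$, $c_{j-1,j}=1$, and $c_{ij}=0$ otherwise, so that $\gamma=3$. Suppose that color $j$ is present at $x$ and color $i$ is absent. If $j-1$ is absent, then $j$ owns $x$, and (6.1) reads $2\ge c_{ij}+1$, which is true. If $j-1$ is present, then it owns $x$ and $c_{ij}=0$, so (6.1) reads $1\ge1$. Theorem 6.1 and Lemma 2.1 give (7.1).

Conversely, let $\omega$ be Boolean with $\eta(\omega)>0$. Let $Y_0,\dots,Y_3$ be the sides of a cross block $Z$ in cyclic order. By Lemma 4.1 and Theorem 3.2, any four nodes taken one from each side have four different owners. Varying one node at a time, we see that the owner is constant on each side.

Each of the four boxes contains two consecutive sides. If the owner of some $Y_k$ contains $Y_{k+1}$, then the owner of $Y_{k+1}$, being a different box, contains $Y_{k+2}$, and so on. After reversing the cyclic order if necessary, we may therefore assume that for each $k$ the owner of $Y_k$ is disjoint from $Y_{k+1}$.

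Consider the directed cycle in $\Gamma$ which runs along $Y_0$, passes through the adjacent corner node of $Z$, runs along $Y_1$, and continues in this way around $Z$. It is simple, because $Z$ has four distinct corners. Let $y_k$ be its first node in $Y_k$. For $0<r<1$ define $W_{xy}=r$ if $y$ follows $x$ on the cycle and is one of the $y_k$. Put $W_{xy}=1$ for the other steps of the cycle, and let all remaining entries be zero. Then $\rho(W)<1$, so $A=I-W$ is a nonsingular $M$-matrix.

Let $x\in S_i$. If $x$ is off the cycle, row $x$ of $H_i$ is zero. Otherwise that row has one nonzero entry. It lies at the first node after $x$ which is outside $S_i$, and it equals the product of the entries of $W$ along the way. This node is always one of the $y_k$.

Consequently, $T_\omega$ and $\operatorname{diag}(|\sigma(x)|)-M_{AS}^{-1}A$ have nonzero columns only at $y_0,\dots,y_3$. With $\Pi$ the cyclic shift, the principal submatrices of $T_\omega$ and $M_{AS}^{-1}A$ on these four nodes are

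$$r\Pi\qquad\text{and}\qquad2I-r\Pi-r^2\Pi^2.$$

The remaining eigenvalues of $M_{AS}^{-1}A$ are numbers $|\sigma(x)|\ge1$. Thus $\rho(T_\omega)=r$, and $\lambda=(1-r)(2+r)$ for $r$ near 1. It follows that $\eta(\omega)\le1/(2+r)$, and we let $r\to1$. ∎

The basket weave has the same local problems as the usual RAS method and still keeps one value per node. By (7.1) it is strictly faster than damped additive Schwarz for every $\theta\le1/4$, and every lower bound on $\lambda$ yields a convergence rate for it. The matrices showing that $1/3$ is optimal are nonsymmetric; we do not determine the best constant within the Stieltjes class.

For $d=3$, write the colors as $(k,e)\in\mathbb Z_4\times\{0,1\}$, numbering the first two parities as above. The colors at a node form a product $F'\times F''$. Outside the cross blocks we define weights as follows.

- If $F'=\{k\}$ or $F'=\{k,k+1\}$, the weight is divided equally among the colors $(k,e)$ with $e\in F''$.
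- If $F'=\mathbb Z_4$ and $F''=\{e\}$, it is divided equally between $(0,e)$ and $(2,e)$.

THEOREM 7.2. *For a three-dimensional box decomposition, these weights have at most two owners per node and satisfy $\eta(\omega)\ge1/8$. That is, $\rho(T_\omega)\le\rho(T_\theta)$ for all nonsingular $M$-matrices on the grid and all $0<\theta\le1/q$.*

*Proof.* For $j=(k,e)$ write $j^-=(k-1,e)$. Let $c_{jj}=6$, $c_{j^-j}=2$, and $c_{ij}=0$ otherwise, so that $\gamma=8$. The left side of (6.1) is $6\omega_j(x)+2\omega_{j^-}(x)$.

Suppose that $j$ is present at $x$ and $i$ is absent. If $j^-$ is absent, then $\omega_j(x)\ge1/2$, and the left side is at least $3\ge c_{ij}+1$. If $j^-$ is present, then $c_{ij}=0$. In this case one of $j$, $j^-$ has weight at least $1/2$, and the left side is at least 1. ∎

The upper bounds in Theorems 7.1 and 7.2 use only that boxes of equal color are uncoupled. They therefore also hold for $M$-matrices with 9-point and 27-point stencils, respectively.

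The threshold in Theorem 4.2 is attained in infinitely many dimensions. The proof uses a partition of the hypercube into cycles; for related decompositions see [11].

THEOREM 7.3. *If $d$ is a power of two, every $d$-dimensional box decomposition has weights with at most $s=2^{d-1}/d$ owners per node and $\eta(\omega)>0$.*

*Proof.* Let $\pi_1$ exchange 0 and 1. For $a,b\in\{0,1\}^d$, let $\pi_{2d}(a,b)$ be $(\pi_da,b)$ if $(a,b)$ has an even number of ones, and $(a,\pi_db)$ otherwise. By induction each $\pi_d$ changes exactly one bit, and so $\pi_{2d}^2(a,b)=(\pi_da,\pi_db)$. It follows that $\pi_d$ is a permutation and that every coordinate takes both values on every orbit.

For a face $F$ of $\{0,1\}^d$, let $\nu_d(F)$ be the number of $j\in F$ with $\pi_dj\notin F$. We claim that $\nu_d(F)\le2^{d-1}/d$. This is immediate for $d=1,2$. For $d\ge2$,

$$\nu_{2d}(F_1\times F_2)\le\nu_d(F_1)\lceil|F_2|/2\rceil+\nu_d(F_2)\lceil|F_1|/2\rceil.$$

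If one factor is the whole cube, one term vanishes and the ceiling in the other is $2^{d-1}$. Otherwise both ceilings are at most $2^{d-2}$. In either case the sum is at most $2^{2d-2}/d$, which proves the claim.

Write $\pi=\pi_d$. At a node whose colors form a proper face $F$, divide the weight equally among the $j\in F$ with $\pi j\notin F$. There are between 1 and $s$ of them. Put $c_{ij}=(s+1)^{2^d-k}$ if $k$ is the least nonnegative integer with $i=\pi^kj$, and $c_{ij}=0$ if there is no such integer.

For $j\in F$, let $k\ge0$ be minimal with $\pi^{k+1}j\notin F$. Then $k+1<2^d$, and $\pi^kj$ is an owner. The left side of (6.1) is thus at least

$$(s+1)^{2^d-k}/s\ge(s+1)^{2^d-k-1}+1.$$

Every $i\notin F$ has $c_{ij}\le(s+1)^{2^d-k-1}$, so Theorem 6.1 applies. ∎

## 8. Matrix-dependent and nonstationary weights.

We conclude by showing that the lower bounds require both restrictions placed on the weights.

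First, if the owners may depend on $A$, some Boolean choice satisfies $\rho(T_\omega)\le1-\lambda/q$ on any decomposition. With $u$ and $u_j$ as in (6.2), assign each node $x$ to an index maximizing $u_j(x)$. Then

$$(T_\omega u)(x)=u(x)-\max_ju_j(x)\le(1-\lambda'/q)\,u(x).$$

There are finitely many Boolean choices, so we may let $\lambda'\to\lambda$. This selection requires global information about $A$.

Second, consider a nonstationary iteration in the sense of [6, section 9] on three-dimensional boxes. At each step, independently of earlier steps, draw one owner for each node, using the weights of Theorem 7.2 as probabilities. Every step is an RAS step, and its nonnegative iteration matrix has expectation $T_\omega$. The errors therefore satisfy $\mathbb E|e_k|\le T_\omega^k|e_0|$. By Markov's inequality and the Borel–Cantelli lemma,

$$\limsup_{k\to\infty}\|e_k\|^{1/k}\le1-\lambda/8\qquad\text{almost surely}.$$

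Random owners thus attain the comparison in three dimensions, which by Theorem 4.2 no fixed choice of one owner per node can do.
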